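\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\hMV}{\widehat{\mathrm{MV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}_\theta}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Optimal Regret of the Mean-Variance Bandit Problem with Dependent Arms}
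\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-variance bandit problem, a learner pulls arms with unknown reward distributions and is judged by both the mean and the variance of the rewards received. \citet{hu} allow the arms to be sub-Gaussian and dependent, and they bound the expected regret by a multiple of $(\log n)/n$ that ignores the dependence. We determine the smallest possible multiple in their model for every joint distribution with a unique optimal arm. We also construct an algorithm that attains it without knowing the horizon or the dependence. The optimal constant never exceeds the Lai--Robbins-type constant of the marginals, and it can be smaller by an arbitrarily large factor. When several arms are optimal, we show that the rate $(\log n)/n$ is in general impossible. Our algorithm attains any slower rate there, and we identify what this costs on instances with a small gap.
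\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and receives a random reward from it. The reward distributions are unknown, so some rounds must be spent on arms that look inferior. In the mean-variance version of the problem, the learner is judged after $n$ rounds by a weighted difference between the empirical variance and the empirical mean of all rewards received. The regret $\cR_n$ is the excess of this quantity over the mean-variance of the best arm.

\citet{hu} study this problem for sub-Gaussian arms that may be dependent: the $s$-th rewards of the $K$ arms have an arbitrary joint distribution. This happens when competing strategies are tried on one common sequence of scenarios, as in simulation with common random numbers. Their main result (Theorem 3.1 there) states that their RALCB algorithm, which does not need the horizon, satisfies
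\begin{equation}\label{eq:hu}
\E[\cR_n]\le\frac1n\sum_{i\notin\cA^0}\Big(\frac{8\log n}{\varphi^{-1}(\Delta_i/2)}+5\Big)\Big(\Delta_i+2\max_l(\mu_i-\mu_l)^2\Big)+\frac5n\sum_{i=1}^K\sigma_i^2 .
\end{equation}
The notation is recalled in Section \ref{sec:problem}. The right-hand side depends only on the marginal distributions. The authors suggest in their Remark 4.1 that dependence cannot be exploited without changing the model, and they leave correlated arms for future work. We show that dependence can be exploited in the model as they define it, and we determine exactly how far.

\subsection{Related Work}

Three lines of research bear on our results.

\begin{itemize}
\item \textit{Mean-variance bandits:} The problem is due to \citet{sani}, who also observed that a confidence-bound policy can fail when two arms with different means are both optimal. For independent arms, \citet{vakili} proved logarithmic upper and lower bounds and a worst-case lower bound of order $n^{-1/3}$. The weights $w_i$ used below appear in their work. For tied arms they propose a forced-exploration policy and state the rate $f(n)(\log n)/n$, where $f$ diverges arbitrarily slowly. That policy pays the factor $f$ on every instance. \citet{zhu} analyze Thompson sampling for Gaussian and Bernoulli arms.

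\item \textit{Asymptotic optimality:} For independent arms, the benchmark coefficient of $\log n$ is that of \citet{lai} and \citet{burnetas}. \citet{changtan} and \citet{chang} give matching results for Thompson sampling under general risk functionals, the latter for sub-Gaussian rewards with bounded densities. Their regret counts the gaps but not the variance caused by mixing arms. For the mean criterion, \citet{ramdas} characterizes the product models in which the benchmark is attainable. In structured models the coefficient is the value of the allocation problem of \citet{graves}; see also \citet{combes}, \citet{lattimore} and \citet{dong}. In all these bandit models, information is linear in the numbers of pulls. That fails in our setting.

\item \textit{Dependent arms:} \citet{gupta} exploit known bounds on the conditional mean of one arm given another. \citet{verma} exploit control variates with known means. Common random numbers are used to select the best alternative, without a regret criterion, by \citet{fu} and \citet{saad}. Nested samples of different sizes also underlie the multifidelity Monte Carlo method of \citet{peherstorfer}.
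\end{itemize}

\subsection{Contributions}

We work with the reward model, the regret and the full class of distributions of \citet{hu}. For each joint distribution $P$ with a unique optimal arm, we define a constant $\cC(P)$. We give one algorithm with $\E[\cR_n]\le(\cC(P)+o(1))(\log n)/n$ for all such $P$, and we prove that no consistent policy does better when the variance has positive weight. The constant is at most one eighth of the coefficient in \eqref{eq:hu}. It is also at most the optimal constant for independent arms with the same marginals, and the ratio of the two can be arbitrarily small. No bound that depends only on the marginals can therefore match it.

The bound \eqref{eq:hu} is also stated for instances with several optimal arms. We show that no policy satisfies it in that generality. Our algorithm has regret $\mathcal O(g(n)/n)$ on every instance, for any prescribed $g$ with $g(n)/\log n\to\infty$, and it keeps the constant $\cC(P)$ whenever the optimal arm is unique. Its finite-time bound contains a term that depends on $g$, and we prove that such a term is necessary.

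The algorithm follows the pattern ``estimate, plan, test, fall back'', which goes back to \citet{chernoff} and is used by \citet{graves} and \citet{dong}. Its test compares empirical distributions in a weak metric, as in \citet{zeitouni}. The lower bounds use the change of measure of \citet{lai}. The algorithm is randomized, and its purpose is to establish what is attainable. We do not claim that it is computationally efficient, and we do not track the constant in its finite-time bound.

Section \ref{sec:problem} describes the model. Section \ref{sec:alg} presents the algorithm and the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:proofs} contains the proofs.

\section{Problem Formulation}\label{sec:problem}

Let $\cA:=\{1,\dots,K\}$ with $K\ge2$, and fix $\theta>0$. We write $\cP$ for the set of all distributions on $\mathbb R^K$ whose coordinates are sub-Gaussian with parameter $\theta$, that is,
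\[
\E\big[e^{\lambda(X^i-\E[X^i])}\big]\le e^{\lambda^2\theta^2/2}\qquad\text{for all }\lambda\in\mathbb R\text{ and }i\in\cA .
\]
The \emph{rows} $\mathbf X_s=(X^1_s,\dots,X^K_s)$, $s\ge1$, are i.i.d.\ with an unknown distribution $P\in\cP$. The $s$-th pull of arm $i$ yields $X^i_s$. For $S\subseteq\cA$, we write $X^S$ for the coordinates in $S$ and $P_S$ for their distribution.

A policy chooses the arm $\pi_t$ as a function of the rewards received before round $t$ and of a random seed that is independent of the rows. It may use $\theta$, but not the horizon. We denote by $T_{i,n}$ the number of pulls of arm $i$ in the first $n$ rounds.

Fix $\rho\in[0,1]$. Arm $i$ has mean $\mu_i$, variance $\sigma_i^2$ and mean-variance $\MV_i:=(1-\rho)\sigma_i^2-\rho\mu_i$. Under another distribution $Q$ we write $\mu_i(Q)$ and $\MV_i(Q)$. The set of minimizers of $\MV_i$ is $\cA^0$, and $*$ is a fixed element of it. We put
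\[
\Delta_i:=\MV_i-\MV_*,\qquad \delta_i:=\min\{1,\Delta_i\},\qquad w_i:=\Delta_i+(1-\rho)(\mu_i-\mu_*)^2 .
\]
The function $\ell_i(y):=(1-\rho)(y-\mu_i)^2-\rho y$ satisfies $\E[\ell_i(X^i)]=\MV_i$ and $\E[\ell_*(X^i)]=\MV_*+w_i$.

Let $\hat\mu_{i,s}$ and $\hMV_{i,s}$ be the mean and the mean-variance of the empirical distribution of $X^i_1,\dots,X^i_s$. Let $\hMV_n(\pi)$ be the mean-variance of the empirical distribution of all rewards received in $n$ rounds. The regret is
\[
\cR_n:=\hMV_n(\pi)-\MV_* .
\]
We use the confidence radius of \citet{hu},
\[
\varphi(z):=32(1-\rho)\theta^2\max\{\sqrt{z/2},z\}+(1-\rho)\theta^2z+\rho\theta\sqrt z .
\]

\begin{remark}
As in \citet{hu}, rewards are indexed by the number of pulls. A learner who has pulled two arms $s$ times each has therefore seen $s$ samples from their joint distribution. If a new row were instead drawn in every round, only the marginals could be observed. That model is equivalent to the special case in which $P$ is a product measure.
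\end{remark}

\section{DALCB Algorithm}\label{sec:alg}

We now describe the Dependence-Aware Lower Confidence Bound (DALCB) algorithm. Its tuning parameter is a nondecreasing function $g:\mathbb N\to\mathbb N=\{1,2,\dots\}$ with
\begin{equation}\label{eq:g}
g(n)\le n\qquad\text{and}\qquad g(n)/\log n\to\infty .
\end{equation}
The algorithm stores all rewards. To \emph{read} the first $s$ rewards of an arm means to look them up, pulling the arm only as often as is needed to have $s$ of them. All ties are broken by a fixed rule.

The algorithm runs in epochs $k=1,2,\dots$, and epoch $k$ has an \emph{incumbent} arm $I_k$. We put $h_k:=\log(k^22^k)$ and $g_k:=g(2^{k-1})$, and we define the index
\begin{equation}\label{eq:index}
V_{i,s,k}:=\begin{cases}\hMV_{i,s}-\varphi(4h_k/s),& s<g_k,\\[2pt] \hMV_{i,s}+g_k^{-1/2},& s\ge g_k.\end{cases}
\end{equation}
The epochs are grouped into stages with random boundaries. Let $\Xi$ be uniform on $(0,1)$. Epoch $k$ belongs to stage
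\[
j(k):=\big\lceil\sqrt{\log k}+\Xi\big\rceil .
\]

In stage $j$, the rows are cut into consecutive blocks of length $j^5$, starting with the first row and numbered $b=0,1,\dots$. Let $\hat P_{b,S}$ be the empirical distribution of the coordinates $S$ in block $b$. Block $0$ is a pilot sample. Let $\hat\imath$ minimize $\hMV_{i,j^5}$, and put
\[
\hat\Delta_i:=\hMV_{i,j^5}-\hMV_{\hat\imath,j^5},\qquad \hat w_i:=\hat\Delta_i+(1-\rho)(\hat\mu_{i,j^5}-\hat\mu_{\hat\imath,j^5})^2 .
\]
We compare distributions on $\mathbb R^S$ by the L\'evy distance between their distribution functions,
\[
d(F,G):=\inf\{\varepsilon>0: F(x-\varepsilon\one)-\varepsilon\le G(x)\le F(x+\varepsilon\one)+\varepsilon\text{ for all }x\}.
\]
It metrizes weak convergence, is at most $\sup_x|F(x)-G(x)|$, and does not increase on passing to marginals. Given the pilot sample, let $q_j(Q,S)$ be the probability that the empirical distribution of $j^5$ independent draws from $Q_S$ is at distance less than $1/j$ from $\hat P_{0,S}$.

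A \emph{plan} is a vector $N\in\{0,\dots,j^2\}^K$ with $N_{\hat\imath}=j^2$. It is \emph{admissible} if
\begin{gather}
\prod_{b=1}^{j^2}q_j\big(Q,\{i:N_i\ge b\}\big)\le e^{-j^6}\quad\text{for all }Q\in\cP\text{ under which $\hat\imath$ is not optimal},\label{eq:valid}\\
\min_{i\ne\hat\imath}\hat\Delta_i\ge\frac1j\qquad\text{and}\qquad\frac1j\sum_{i\ne\hat\imath}\hat w_iN_i\le\sum_{i\ne\hat\imath}\frac{3\hat w_i}{\varphi^{-1}(\hat\Delta_i)} .\label{eq:cap}
\end{gather}
These are Borel conditions on the pilot sample, because $q_j(Q,S)$ is lower semicontinuous in it. The \emph{plan of stage $j$} is an admissible plan that minimizes $\sum_i\hat w_iN_i$, if there is one.

\begin{algorithm}[H]
\caption{Dependence-Aware Lower Confidence Bound Algorithm (DALCB)}
\small
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta$, $K$, $\rho$, $g$. Draw $\Xi$ and set $I_1=1$.
\For{$k=1,2,\dots$}
\State \textbf{Step 1.} Read $2^k$ rewards of arm $I_k$ and set $x_k=\hMV_{I_k,2^k}$.
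\State \textbf{Step 2.} Set $j=j(k)$ and read block $0$ of every arm.
\If{stage $j$ has a plan $N$ and $\hat\imath=I_k$}
\State Set $m=\lceil h_k/j^6\rceil$ and read blocks $1,\dots,mN_i$ of each arm $i$.
\State The test is passed if $d(\hat P_{b,S},\hat P_{0,S})<1/j$ for all $1\le b\le mj^2$, with $S=\{i:mN_i\ge b\}$.
\State If the test is passed, set $I_{k+1}=I_k$ and go to the next epoch.
\EndIf
\State \textbf{Step 3.} For each $i\ne I_k$, read $X^i_s$ for $s=1,\dots,2^k$, but stop and drop $i$ as soon as $V_{i,s,k}>x_k$.
\State Let $I_{k+1}$ minimize $\hMV_{i,2^k}$ among $I_k$ and the arms not dropped in this epoch.
\EndFor
\end{algorithmic}
\end{algorithm}

The design can be understood as follows.
\begin{itemize}
\item Step 2 collects the cheapest joint sample that would confirm the incumbent if the pilot were accurate. Condition \eqref{eq:valid} makes a false confirmation unlikely whatever the pilot looks like.
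\item Step 3 is the fallback. After $g_k$ observations, the exploration bonus of a challenger turns into a handicap. This stops the algorithm from alternating between tied arms.
\item Several very different plans can be nearly optimal, and changing between them wastes pulls. The shift $\Xi$ makes it unlikely that a change occurs shortly before any given horizon.
\end{itemize}

\subsection{Regret Analysis}

\subsubsection{Upper Bound Analysis}

Suppose that $*$ is the only optimal arm of $P$. The distributions that the learner must rule out, and cannot rule out by pulling $*$, form the set
\[
\mathrm{Alt}(P):=\Big\{Q\in\cP:\ Q_*=P_*,\ \min_{i\ne*}\MV_i(Q)\le\MV_*\Big\}.
\]
An \emph{allocation} is a vector $\eta$ with $\eta_*=\infty$ and $\eta_i\in[0,\infty)$ for $i\ne*$. If each arm $i$ is pulled $\eta_i\log n$ times, then row number $t\log n$ is seen in the coordinates $S_\eta(t):=\{i:\eta_i>t\}$. With $\KL$ denoting the Kullback--Leibler divergence, this leads us to define
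\[
\cI_\eta(P,Q):=\int_0^\infty\KL\big(P_{S_\eta(t)},Q_{S_\eta(t)}\big)\,dt .
\]
This quantity is nondecreasing and positively homogeneous in $\eta$, but in general it is not linear. We call $\eta$ \emph{feasible} if $\cI_\eta(P,Q)\ge1$ for all $Q\in\mathrm{Alt}(P)$, and we put
\[
\cC(P):=\inf\Big\{\sum_{i\ne*}w_i\eta_i:\ \eta\text{ is feasible}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $\rho\in[0,1]$, and let $g$ satisfy \eqref{eq:g}. For every $P\in\cP$, the DALCB algorithm has the following properties.
\begin{enumerate}
\item[(a)] If the optimal arm is unique, then
\[
\E[\cR_n]\le\big(\cC(P)+o(1)\big)\frac{\log n}{n}.
\]
\item[(b)] There is a constant $C$, depending only on $\theta$ and $K$, such that for all $n\ge2$,
\begin{equation}\label{eq:finite}
\sum_{i\notin\cA^0}w_i\,\E[T_{i,n}]\le C\sum_{i\notin\cA^0}w_i\Big(\frac{\log n}{\delta_i^2}+\sum_{t=1}^ne^{-\delta_i^2g(t)/C}\Big).
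\end{equation}
The same bound holds for $n\E[\cR_n]$ if the optimal arm is unique, or if the arms are independent and all optimal arms have the same mean.
\item[(c)] Whatever the number of optimal arms, $\limsup_{n\to\infty}n\E[\cR_n]/g(n)<\infty$.
\end{enumerate}
\end{theorem}

Part (a) requires no densities, no continuity of $\cC$ and no uniqueness of the optimal allocation.

\subsubsection{Lower Bound Analysis}

We call a policy \emph{consistent} if $n\E_Q[\cR_n]\le n^{o(1)}$ for every $Q\in\cP$ with a unique optimal arm. DALCB is consistent, and so is every policy that satisfies \eqref{eq:hu}.

\begin{theorem}\label{thm:lower}
Let $\rho<1$, and let $P\in\cP$ have a unique optimal arm. Every consistent policy satisfies
\[
\liminf_{n\to\infty}\frac{n\E[\cR_n]}{\log n}\ge\cC(P).
\]
In particular, $n\E[\cR_n]/\log n\to\cC(P)$ for DALCB.
\end{theorem}

The next theorem shows that the growth condition in \eqref{eq:g} and the last sum in \eqref{eq:finite} are both needed.

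\begin{theorem}\label{thm:ties}
Let $\rho<1$ and $P\in\cP$. Suppose that arms $1$ and $2$ are optimal, and that the optimal arms have distinct means and positive variances.
\begin{enumerate}
\item[(a)] Every consistent policy satisfies $n\E_P[\cR_n]/\log n\to\infty$.
\item[(b)] Suppose also that $P$ is Gaussian with a nonsingular covariance matrix. Let $P^{i,\Delta}$ be obtained by lowering the $i$-th diagonal entry of this matrix by $\Delta/(1-\rho)$. Let $g$ satisfy \eqref{eq:g}, and consider any policy with $\sup_nn\E_P[\cR_n]/g(n)<\infty$. Then there is $c>0$ such that for all $\Delta\in(0,c)$ and $n\ge1$,
\[
\max_{i=1,2}\E_{P^{i,\Delta}}[n-T_{i,n}]\ge c\sum_{t=1}^ne^{-\Delta^2g(t)/c}.
\]
\end{enumerate}
\end{theorem}

Under $P^{i,\Delta}$, arm $i$ is the only optimal arm and the smallest gap is $\Delta$. Thus $n-T_{i,n}$ counts the suboptimal pulls.

\begin{remark}
By Theorem \ref{thm:ties}(a), no policy satisfies \eqref{eq:hu} on all of $\cP$ when $\rho<1$. For RALCB this can be seen directly. Take $\rho=0$ and two arms with constant rewards $0$ and $1$. RALCB always pulls an arm with the smaller count, so its regret tends to $1/4$. The right-hand side of \eqref{eq:hu} is zero.
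\end{remark}

\begin{remark}
For $g(n)=\lceil n/\log(en)\rceil$, the last sum in \eqref{eq:finite} is at most $C\delta_i^{-2}\log(en)$. DALCB then has a finite-time bound of the usual order $\sum_iw_i\delta_i^{-2}\log n$, it has the optimal constant, and its regret at ties is $\mathcal O(1/\log n)$. The last rate is the best that is compatible with such a finite-time bound on the pulls. Indeed, a rate $o(1/\log n)$ would let us apply Theorem \ref{thm:ties}(b) with some $g(n)=o(n/\log n)$. Taking $\Delta^2=1/g(n)$ would give a number of suboptimal pulls of order $n$, although $\Delta^{-2}\log n=o(n)$.
\end{remark}

\subsubsection{The Effect of Dependence}

In the rest of this section, the optimal arm is unique. Let $\mathcal K_i$ be the infimum of $\KL(P_i,\nu)$ over all distributions $\nu$ on $\mathbb R$ that are sub-Gaussian with parameter $\theta$ and have mean-variance at most $\MV_*$. The Lai--Robbins-type constant of the marginals is $\cC_0(P):=\sum_{i\ne*}w_i/\mathcal K_i$.

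\begin{proposition}\label{prop:marg}
We have
\[
\cC(P)\le\cC_0(P)\le\sum_{i\ne*}\frac{2w_i}{\varphi^{-1}(\Delta_i)}\le\sum_{i\ne*}\frac{w_i}{\varphi^{-1}(\Delta_i/2)} .
\]
If the arms are independent, then $\cC(P)=\cC_0(P)$.
\end{proposition}

The last sum is at most one eighth of the coefficient of $(\log n)/n$ in \eqref{eq:hu}. The proposition also shows that, for given marginals, independence is the hardest case. The next result bounds $\cC(P)$ in terms of conditional variances. We write $\eta(S):=\min_{i\in S}\eta_i$.

\begin{proposition}\label{prop:chain}
There is a constant $C$, depending only on $\theta$ and $K$, with the following property. Let $\eta$ be an allocation with all entries at least $2$. Suppose that for each $i\ne*$ there is a chain $\{*\}=S_0\subsetneq\dots\subsetneq S_r$ with $i\in S_r$ and
\begin{equation}\label{eq:chain}
2\sum_{l=1}^r\sqrt{\frac{v_{i,l}}{\eta(S_l)}}+C\,\frac{\log\eta(S_r)}{\eta(S_r)}<\Delta_i ,
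\end{equation}
where $v_{i,l}$ is the variance of $\E[\ell_i(X^i)\mid X^{S_l}]-\E[\ell_i(X^i)\mid X^{S_{l-1}}]$. Then $\eta$ is feasible. In particular, with $v_i:=\E[\mathrm{Var}(\ell_i(X^i)\mid X^*)]$ and a larger constant $C$,
\begin{equation}\label{eq:condvar}
\cC(P)\le\sum_{i\ne*}w_i\Big(\frac{9v_i}{\Delta_i^2}+C\,\frac{\log(2/\delta_i)}{\delta_i}\Big).
\end{equation}
\end{proposition}

\subsubsection{Portfolios of Arms}

\citet{hu} also consider arms that are known convex combinations of a few basic assets. Then $P$ is supported by a known subspace, say of dimension $r$. The proof of Theorem \ref{thm:upper} remains valid if $\cP$ is replaced, in \eqref{eq:valid} and in $\mathrm{Alt}(P)$, by any weakly closed subset that contains $P$. We may therefore use the members of $\cP$ that are supported by this subspace.

Choose a set $S\ni*$ of $r$ arms whose rewards determine all the others. Then $\KL(P_S,Q_S)=\KL(P,Q)\ge\min_{i\ne*}\mathcal K_i$ for every remaining alternative $Q$. The constant in Theorem \ref{thm:upper}(a) is therefore at most $\sum_{i\in S\setminus\{*\}}w_i/\min_{l\ne*}\mathcal K_l$. This sum has $r-1$ terms, however many portfolios there are.

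\section{Examples}\label{sec:ex}

\begin{example}[The optimal arm as a control variate]
Let $P$ be Gaussian, and let $\tau_i$ be the correlation between arm $i$ and the optimal arm. For jointly standard normal $Y,Y'$ with correlation $\tau$, we have $\E[Y\mid Y']=\tau Y'$ and $\E[Y^2-1\mid Y']=\tau^2(Y'^2-1)$. Hence
\[
v_i=2(1-\rho)^2\sigma_i^4(1-\tau_i^4)+\rho^2\sigma_i^2(1-\tau_i^2).
\]
Now take $\rho=0$, $\theta=2$, $X^1=Y'$ and $X^2=1+\sqrt{1+\varepsilon}\,Y$ with $0<\varepsilon<1$. Comparison with $\mathcal N(1,1)$ gives $\mathcal K_2\le\varepsilon^2/4$, so that $\cC_0(P)\ge4/\varepsilon^2$. By \eqref{eq:condvar},
\[
\cC(P)/\cC_0(P)\le C\big(1-\tau^4+\varepsilon\log(2/\varepsilon)\big).
\]
The ratio tends to zero as $|\tau|\to1$ and $\varepsilon\to0$. The algorithm is not told that $P$ is Gaussian.
\end{example}

\begin{example}[A suboptimal arm as a proxy]
Take $\rho=0$ and $\theta=2$. Let $Y,Y'$ be independent and standard normal, and for small $\varepsilon>0$ put
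\[
X^1=Y',\qquad X^2=\sqrt{1+\sqrt\varepsilon}\;Y,\qquad X^3=1+\sqrt{1+\varepsilon}\;Y .
\]
Arm $1$ is optimal and carries no information about the others. We have $\Delta_2=w_2=\sqrt\varepsilon$, $\Delta_3=\varepsilon$ and $w_3=1+\varepsilon$. Lowering the variance of $Y$ to $1/(1+\varepsilon)$ gives $Q\in\mathrm{Alt}(P)$ with $\KL(P,Q)\le\varepsilon^2/4$. Thus $\cC_0(P)\ge4/\varepsilon^2$, and every feasible allocation has $\max\{\eta_2,\eta_3\}\ge4/\varepsilon^2$.

Apply Proposition \ref{prop:chain} with the chain $\{1\}\subset\{1,2\}$ for arm $2$ and the chain $\{1\}\subset\{1,2\}\subset\{1,2,3\}$ for arm $3$. Since $v_{3,2}=0$, the allocation $\eta_2=C\varepsilon^{-2}$, $\eta_3=C\varepsilon^{-1}\log(1/\varepsilon)$ is feasible for large $C$. Hence $\cC(P)=\mathcal O(\varepsilon^{-3/2})$.

It follows that every nearly optimal allocation has $\eta_2\ge4/\varepsilon^2$, although $1/\mathcal K_2=\mathcal O(1/\varepsilon)$. It pays to keep pulling arm $2$ long after it is known to be suboptimal, because it is a cheap source of information about arm $3$.
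\end{example}

\section{Proofs}\label{sec:proofs}

We first prove the concentration bounds, then study the constant $\cC(P)$, and finally analyze the regret. The letter $C$ denotes constants that depend only on $\theta$ and $K$, while $C_P$ may also depend on $P$ and $\rho$. Both may change from line to line.

Besides Doob's inequalities, Wald's identity and the data-processing inequality, we use four standard facts.
\begin{itemize}
\item[(F1)] If $\xi$ is centered and sub-Gaussian with parameter $\theta$, then $\E[e^{\lambda(\xi^2-\E\xi^2)}]\le e^{(16\theta^2\lambda)^2/2}$ for $|\lambda|\le1/(16\theta^2)$ \citep[Lemma 1.12]{rigollet}.
\item[(F2)] The empirical distribution function $\hat F$ of $s$ i.i.d.\ points in $\mathbb R^K$ satisfies $\Pb[\sup|\hat F-F|>\varepsilon]\le8(s+1)^Ke^{-s\varepsilon^2/32}$ \citep[Theorem 12.5]{devroye}.
\item[(F3)] $\KL(P,Q)=\sup_f\{\E_P[f]-\log\E_Q[e^f]\}$, where $f$ ranges over the bounded continuous functions \citep[Lemma 1.4.3]{dupuis}. The inequality ``$\ge$'' holds for every $P$-integrable $f$.
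\item[(F4)] A centered random walk $(Z_t)$ with $Z_0=0$ and step variance $v$ satisfies $\E[\sup_{t\ge0}(Z_t-\varepsilon t)]\le v/(2\varepsilon)$ for $\varepsilon>0$ \citep{kingman}.
\end{itemize}

\subsection{Concentration Analysis}

The first lemma is a maximal version of Lemma 5.3 in \citet{hu}.

\begin{lemma}\label{lem:conc}
For every arm $i$, every $s\ge1$ and every $z>0$, with probability at least $1-4e^{-sz/2}$,
\[
|\hMV_{i,t}-\MV_i|\le\varphi(z)\quad\text{and}\quad|\hat\mu_{i,t}-\mu_i|\le\theta\sqrt z\qquad\text{for all }t\ge s .
\]
\end{lemma}

\begin{proof}
Let $A_t$ and $B_t$ be the averages of the first $t$ values of $X^i_u-\mu_i$ and of $(X^i_u-\mu_i)^2-\sigma_i^2$. Both are reverse martingales. By Doob's inequality, their Chernoff bounds at time $s$ hold simultaneously for all $t\ge s$. With (F1), each of the bounds
\[
\sup_{t\ge s}|A_t|\le\theta\sqrt z,\qquad\sup_{t\ge s}|B_t|\le16\theta^2\max\{\sqrt z,z\}
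\]
therefore fails with probability at most $2e^{-sz/2}$. Finally, $\hMV_{i,t}-\MV_i=(1-\rho)(B_t-A_t^2)-\rho A_t$.
\end{proof}

For $\delta\in(0,1]$, let $\Lambda(\delta)$ be the smallest $s\ge1$ such that $|\hMV_{i,t}-\MV_i|\le\delta$ and $|\hat\mu_{i,t}-\mu_i|\le\delta$ for all $i$ and all $t\ge s$. Since $\varphi^{-1}(\delta)\ge\delta^2/C$, Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:Lambda}
\Pb[\Lambda(\delta)>s]\le Ce^{-s\delta^2/C}\qquad\text{and}\qquad\E[\Lambda(\delta)]\le C/\delta^2 .
\end{equation}

Every epoch $k$ of stage $j$ satisfies
\begin{equation}\label{eq:stage}
h_k\le3k\le3e^{(j-\Xi)^2}\le3e^{j^2}.
\end{equation}
Hence stage $j$ uses only blocks $b\le3j^2e^{j^2}$. We define an event that depends only on the rows:
\[
\cE_j:=\Big\{\Lambda\Big(\frac1{8j}\Big)\le j^5\Big\}\cap\Big\{d(\hat P_{b,\cA},P)\le\frac1{3j}\text{ for all }0\le b\le3j^2e^{j^2}\Big\}.
\]

\begin{lemma}\label{lem:stage}
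We have $\Pb[\cE_j^c]\le Ce^{-j^3/C}$. On $\cE_j$, every test carried out in stage $j$ is passed. If $\cE_j$ holds and stage $j$ has a plan $N$, then $\hat\imath$ is the only optimal arm and
\[
\frac1j\sum_{i\ne*}w_iN_i\le C\sum_{i\ne*}\frac{w_i}{\delta_i^2}.
\]
\end{lemma}

\begin{proof}
The probability bound follows from \eqref{eq:Lambda}, (F2) and a union bound. The second claim follows from the triangle inequality.

On $\cE_j$, every estimated difference of two means or of two mean-variances has an error of at most $1/(4j)$. If there is a plan, then $\hat\Delta_i\ge1/j$ for all $i\ne\hat\imath$. So $\hat\imath$ is the only optimal arm, and $|\hat\Delta_i-\Delta_i|\le\hat\Delta_i/4$. The squared error of the estimate of $\mu_i-\mu_*$ is at most $\hat\Delta_i/16$. These bounds give $w_i/2\le\hat w_i\le2w_i$ and $\varphi^{-1}(\hat\Delta_i)\ge\delta_i^2/C$. Now use \eqref{eq:cap}.
\end{proof}

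\subsection{Analysis of the Allocation Problem}

Throughout this subsection, the optimal arm is unique. By the data-processing inequality, for every $S\subseteq\cA$ that contains a suboptimal arm,
\begin{equation}\label{eq:dp}
\cI_\eta(P,Q)\ge\eta(S)\,\KL(P_S,Q_S).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:marg}]
By \eqref{eq:dp}, $\eta$ is feasible if $\eta_i>1/\mathcal K_i$ for all $i\ne*$. Hence $\cC(P)\le\cC_0(P)$. If the arms are independent, replace the factor $P_i$ by a distribution $\nu$ as in the definition of $\mathcal K_i$. This gives $Q\in\mathrm{Alt}(P)$ with $\cI_\eta(P,Q)=\eta_i\KL(P_i,\nu)$. So feasibility forces $\eta_i\ge1/\mathcal K_i$, and $\cC(P)=\cC_0(P)$.

Next, take such a $\nu$ and let $0<z<\varphi^{-1}(\Delta_i)$. The event $\{\hMV_{i,s}>\MV_*+\varphi(z)\}$ has probability tending to one under $P_i$. Under $\nu$ it has probability at most $4e^{-sz/2}$, by Lemma \ref{lem:conc}. The data-processing inequality gives $s\,\KL(P_i,\nu)\ge(1-o(1))sz/2$ as $s\to\infty$. Thus $\mathcal K_i\ge\varphi^{-1}(\Delta_i)/2$. The last inequality of the proposition follows from $\varphi(2z)\le2\varphi(z)$.
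\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Suppose that $\cI_\eta(P,Q)<1$ for some $Q\in\mathrm{Alt}(P)$. Choose $i\ne*$ with $\MV_i(Q)\le\MV_*$, take its chain, and put $y:=\eta(S_r)\ge2$. By \eqref{eq:dp}, $\KL(P_{S_l},Q_{S_l})\le1/\eta(S_l)\le1/y$ for $l\ge1$.

Applying (F3) to multiples of $X^i$ and using the sub-Gaussianity of $Q$, we get $(\mu_i(Q)-\mu_i)^2\le2\theta^2/y$. Let $\psi:=\ell_i(X^i)-\MV_i$. Then $\E_P[\psi]=0$ and
\[
\E_Q[\psi]=\MV_i(Q)+(1-\rho)(\mu_i(Q)-\mu_i)^2-\MV_i\le-\Delta_i+2\theta^2/y .
\]
Under both $P$ and $Q$, the event $\{|\psi|>t\}$ has probability at most $Ce^{-t/C}$. Let $\psi_r$ be $\psi$ clipped to $[-L,L]$, where $L=C\log y$ is so large that $\|\psi-\psi_r\|_2\le1/y$ under both distributions.

For $l<r$, let $\psi_l$ be a version of $\E_P[\psi_r\mid X^{S_l}]$ that is bounded by $L$ everywhere. Put $f_l:=\psi_l-\psi_{l-1}$. Since $Q_*=P_*$, we have $\E_Q[\psi_0]=\E_P[\psi_r]\ge-1/y$. Therefore
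\begin{equation}\label{eq:tele}
\Delta_i\le\sum_{l=1}^r|\E_Q[f_l]|+C/y .
\end{equation}
The function $f_l$ depends only on $X^{S_l}$ and satisfies $|f_l|\le2L$ and $\E_P[f_l]=0$. It is an orthogonal projection of $\psi_r$ in $L^2(P)$, so $\|f_l\|_{L^2(P)}\le\sqrt{v_{i,l}}+1/y$.

Let $p$ and $q$ be densities of $P_{S_l}$ and $Q_{S_l}$ with respect to a common measure. The squared Hellinger distance $H^2:=\int(\sqrt q-\sqrt p)^2$ is at most $\KL(P_{S_l},Q_{S_l})$. From $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and the Cauchy--Schwarz inequality,
\[
|\E_Q[f_l]|\le2H\|f_l\|_{L^2(P)}+2LH^2\le2\sqrt{\frac{v_{i,l}}{\eta(S_l)}}+C\,\frac{\log y}{y}.
\]
Together with \eqref{eq:tele}, this contradicts \eqref{eq:chain} if the constant there is large enough.

For \eqref{eq:condvar}, use the chains $\{*\}\subset\{*,i\}$, for which $v_{i,1}=v_i$, and let $\eta_i$ be the expression in parentheses. The first term of \eqref{eq:chain} is then at most $2\Delta_i/3$, and the second is less than $\Delta_i/3$.
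\end{proof}

The next lemma shows that the algorithm finds nearly optimal plans.

\begin{lemma}\label{lem:plan}
For every $\varepsilon>0$ there is a deterministic $j_0$ with the following property. If $j\ge j_0$ and $\cE_j$ holds, then $\hat\imath=*$, stage $j$ has a plan $N$, and $j^{-1}\sum_{i\ne*}w_iN_i\le\cC(P)+\varepsilon$.
\end{lemma}

\begin{proof}
Enlarge a nearly optimal feasible allocation slightly. By monotonicity, homogeneity and Proposition \ref{prop:marg}, we obtain $\eta$ with positive entries such that $\cI_\eta(P,Q)>1$ on $\mathrm{Alt}(P)$ and
\[
\sum_{i\ne*}w_i\eta_i<\min\Big\{\cC(P)+\varepsilon,\ \sum_{i\ne*}\frac{3w_i}{\varphi^{-1}(\Delta_i)}\Big\}.
\]
Put $N'_*:=j^2$ and $N'_i:=\lceil j\eta_i\rceil$ for $i\ne*$. On $\cE_j$ we have $\hat\imath=*$ for large $j$. Moreover, $\hat\Delta_i\to\Delta_i$ and $\hat w_i\to w_i>0$ for $i\ne*$, uniformly on $\cE_j$. So for large $j$, the vector $N'$ is a plan that satisfies \eqref{eq:cap}. It suffices to show that it also satisfies \eqref{eq:valid}, since the plan of the stage has an estimated cost no larger than that of $N'$.

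Suppose that this fails for infinitely many $j$, each time for some pilot sample compatible with $\cE_j$ and some $Q^j\in\cP$ under which $*$ is not optimal. With $\Theta_j(S):=-j^{-5}\log q_j(Q^j,S)\ge0$, this means that
\begin{equation}\label{eq:fail}
\frac1j\sum_{b=1}^{j^2}\Theta_j\big(\{i:N'_i\ge b\}\big)<1 .
\end{equation}
Let $f$ be bounded and continuous on $\mathbb R^S$. A distribution within $1/j$ of $\hat P_{0,S}$ is within $2/j$ of $P_S$. Its integral of $f$ is therefore $\E_P[f]+o(1)$, uniformly. Markov's inequality for the exponential of the sum of $j^5$ values of $f$ yields
\begin{equation}\label{eq:chern}
\Theta_j(S)\ge\E_P[f]-\log\E_{Q^j}[e^f]-o(1).
\end{equation}

All $\eta_i$ are positive, so \eqref{eq:fail} shows that $\Theta_j(\cA)$ is bounded. We claim that the means under $Q^j$ are bounded as well. Otherwise, along a subsequence, the $Q^j$-probability of every compact set tends to zero, because the variances are at most $\theta^2$. For any $M$, we could then take $f$ with compact support and $\E_P[f]\ge M$, and \eqref{eq:chern} would give $\liminf\Theta_j(\cA)\ge M$.

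Hence a subsequence of $(Q^j)$ converges weakly to some $Q$. The tails are uniformly sub-Gaussian, so the means and variances converge and $Q\in\cP$. In particular, $\min_{i\ne*}\MV_i(Q)\le\MV_*(Q)$. By \eqref{eq:chern} and (F3), along this subsequence,
\[
\liminf_j\Theta_j(S)\ge\KL(P_S,Q_S)\qquad\text{for every }S .
\]
The set $\{*\}$ occurs $j^2-\mathcal O(j)$ times in \eqref{eq:fail}. So $\Theta_j(\{*\})\to0$, which gives $Q_*=P_*$ and $Q\in\mathrm{Alt}(P)$. For any other set $S$, the number of its occurrences divided by $j$ tends to the length of $\{t\ge0:S_\eta(t)=S\}$. Passing to the limit in \eqref{eq:fail} gives $\cI_\eta(P,Q)\le1$, a contradiction.
\end{proof}

\subsection{Regret Analysis}

\subsubsection{From Pulls to Regret}

With dependent arms, the learner can have information about a reward before receiving it. Wald's identity is then not available, and we argue directly. Write $T_i=T_{i,n}$ and $\kappa:=\lceil\log_2n\rceil$, and put
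\[
\bar\mu:=\frac1n\sum_iT_i\mu_i,\qquad\bar R_n:=\sum_iT_i\big(\Delta_i+(1-\rho)(\mu_i-\bar\mu)^2\big),\qquad U_n:=n-\max_iT_i .
\]
We have $\sum_iT_i(\mu_i-\bar\mu)^2=\sum_iT_i(\mu_i-\mu_*)^2-n^{-1}(\sum_{i\ne*}T_i(\mu_i-\mu_*))^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sandwich}
\frac{T_*}{n}\sum_{i\ne*}w_iT_i\le\bar R_n\le\sum_{i\ne*}w_iT_i .
\end{equation}

\begin{lemma}\label{lem:dec}
For every policy, every $n\ge1$ and every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:decgen}
\big|n\E[\cR_n]-\E[\bar R_n]\big|\le\varepsilon\E[U_n]+C_P\log(2n)/\varepsilon .
\end{equation}
If the optimal arm is unique, then also
\begin{align}
\big|n\E[\cR_n]-\E[\bar R_n]\big|&\le\varepsilon\E[\bar R_n]+C_P/\varepsilon,\label{eq:decuni}\\
n\E[\cR_n]&\le3\sum_{i\ne*}w_i\E[T_i]+C\sum_{i\ne*}w_i/\delta_i^2 .\label{eq:decfin}
\end{align}
\end{lemma}

\begin{proof}
Let $M^i_t:=\sum_{s\le t}(X^i_s-\mu_i)$ and $Z^i_t:=\sum_{s\le t}(\ell_i(X^i_s)-\MV_i)$. Expanding the empirical variance gives
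\[
n\cR_n=\bar R_n+\sum_iZ^i_{T_i}+2(1-\rho)\sum_i(\mu_i-\bar\mu)M^i_{T_i}-\frac{1-\rho}n\Big(\sum_iM^i_{T_i}\Big)^2 .
\]
By Doob's inequality, the last term has an expectation of modulus at most $C$. Put
\[
W:=\max_i\max_{0\le t\le n}\big(\max\{|M^i_t|,|Z^i_t|,|Z^i_n-Z^i_{n-t}|\}-\varepsilon t\big)\ge0 .
\]
By (F4), $\E[W]\le C/\varepsilon$. Let $J$ be any random arm and $U:=n-T_J$. Then $T_i\le U$ for $i\ne J$, and $|\mu_J-\bar\mu|\le C_PU/n$. So the total of the two middle sums differs from $Z^J_n$ by at most $C_P(\varepsilon U+W)$. After rescaling $\varepsilon$,
\begin{equation}\label{eq:J}
\big|n\E[\cR_n]-\E[\bar R_n]-\E[Z^J_n]\big|\le\varepsilon\E[U]+C_P/\varepsilon .
\end{equation}
If the optimal arm is unique, take $J=*$. Then $\E[Z^J_n]=0$ and $U\le C_P\bar R_n$, which proves \eqref{eq:decuni}.

For \eqref{eq:decgen}, let $t_l:=\min\{2^l,n\}$, and let $J_l$ be the most pulled arm after $t_l$ rounds. We take $J=J_\kappa$, so that $U=U_n$. The arm $J_l$ is determined by the seed and the first $t_l$ rows, and $J_0$ by the seed alone. Hence
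\[
\E[Z^J_n]=\sum_{l=1}^\kappa\E\big[Z^{J_l}_{t_l}-Z^{J_{l-1}}_{t_l}\big].
\]
By the Cauchy--Schwarz inequality, the $l$-th term has modulus at most $C(2^l\,\Pb[J_l\ne J_{l-1}])^{1/2}$. If $J_l\ne J_{l-1}$, then two arms have at least $2^{l-1}/K$ pulls each, so $U_n\ge2^{l-1}/K$. It follows that $\sum_l2^l\one_{\{J_l\ne J_{l-1}\}}\le4KU_n$, and therefore $|\E[Z^J_n]|\le C(\kappa\E[U_n])^{1/2}$. With \eqref{eq:J}, this proves \eqref{eq:decgen}.

Finally, the empirical variance is at most the mean squared distance from $\mu_*$. Thus
\begin{equation}\label{eq:direct}
n\cR_n\le\sum_i\sum_{s\le T_i}\big(\ell_*(X^i_s)-\MV_*\big).
\end{equation}
For $i\ne*$, the summands have mean $w_i$ and variance at most $C(1+w_i)$. By (F4), the inner sum has expectation at most $2w_i\E[T_i]+C(1+1/w_i)$. For $i=*$, its expectation is $\E[Z^*_{T_*}-Z^*_n]\le w\,\E[n-T_*]+C/w$, where $w:=\min_{i\ne*}w_i$. Since $1+1/w_i\le2w_i/\delta_i^2$, we obtain \eqref{eq:decfin}.
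\end{proof}

\subsubsection{Upper Bounds}

We now consider DALCB, and let $n\ge2$. The first $n$ rounds lie in the epochs $k\le\kappa$, because at least $2^\kappa$ pulls have been made after Step 1 of epoch $\kappa$. For $\delta\in(0,1]$, put
\[
D_n(\delta):=\sum_{k=1}^\kappa2^k\one_{\{\Delta_{I_k}>5\delta\}} .
\]

\begin{lemma}\label{lem:inc}
We have $\E[D_n(\delta)]\le C+C\sum_{t=1}^ne^{-\delta^2g(t)/C}$. Moreover, if $\Delta_i\ge8\delta$ and $\Delta_{I_k}\le5\delta$, then Steps 1 and 3 of epoch $k$ read at most $\Lambda(\delta)+Ch_k/\delta^2$ rewards of arm $i$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:bad}
\Pb[\Delta_{I_{k+1}}>5\delta]\le5e^{-h_k}+Ce^{-\delta^2g_k/C}.
\end{equation}
We may assume that $g_k\ge\delta^{-2}$, since otherwise the bound is trivial.

Let $F_k$ be the event that stage $j=j(k)$ has a plan, that $\hat\imath$ is not optimal, and that the rows satisfy the test condition of epoch $k$, whether or not the test is carried out. Condition on $\Xi$ and block $0$. The other blocks are then independent, and the test condition has a probability equal to the $m$-th power of the product in \eqref{eq:valid} with $Q=P$. Hence $\Pb[F_k]\le e^{-h_k}$.

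By Lemma \ref{lem:conc}, we also have
\begin{equation}\label{eq:cover}
\hMV_{*,s}-\varphi(4h_k/s)\le\MV_*\qquad\text{for all }s\le2^k,
\end{equation}
except with probability at most $2^k\cdot4e^{-2h_k}\le4e^{-h_k}$.

Suppose that $F_k$ fails, that \eqref{eq:cover} holds and that $\Lambda(\delta)\le g_k$. There are three cases.
\begin{itemize}
\item If the test is passed, then $I_{k+1}=\hat\imath$ is optimal.
\item If Step 3 is run and $\Delta_{I_k}\le3\delta$, then $\Delta_{I_{k+1}}\le5\delta$, because all estimates from $2^k$ rewards are accurate to within $\delta$.
\item If Step 3 is run and $\Delta_{I_k}>3\delta$, then $V_{*,s,k}\le\MV_*+2\delta\le x_k$ for all $s\le2^k$. So $*$ is not dropped, and $\Delta_{I_{k+1}}\le2\delta$.
\end{itemize}
With \eqref{eq:Lambda}, this proves \eqref{eq:bad}. Now multiply \eqref{eq:bad} by $2^{k+1}$ and sum over $k<\kappa$. The first claim follows from $2^ke^{-h_k}=k^{-2}$ and from the bound $\sum_{k<\kappa}2^ke^{-\gamma g_k}\le4\sum_{t\le n}e^{-\gamma g(t)}$ for $\gamma>0$, which holds because $g$ is nondecreasing.

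For the second claim, note that $i\ne I_k$. Let $s$ be the smallest integer with $s\ge\Lambda(\delta)$ and $\varphi(4h_k/s)<\delta$. Then $s\le\Lambda(\delta)+Ch_k/\delta^2$. If $s>2^k$, there is nothing to prove. Otherwise $V_{i,s,k}>\MV_i-2\delta\ge\MV_*+6\delta\ge x_k$, so arm $i$ is dropped after at most $s$ rewards.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $T'_i$ be the largest number of rewards of arm $i$ read in Step 1 or Step 3 of an epoch $k\le\kappa$. Let $T''_i$ be the corresponding number for Step 2. Since rewards are reused, $T_i\le T'_i+T''_i$.

We begin with Step 2. For each stage $j$ that contains an epoch $k\le\kappa$, let $k_j$ be the last such epoch. Step 2 of this stage reads at most
\begin{equation}\label{eq:reads}
j^5\big(1+\lceil h_{k_j}/j^6\rceil N_i\big)\le h_{k_j}N_i/j+2j^7
\end{equation}
rewards of arm $i$, where $N:=0$ if there is no plan. The terms $2j^7$ add up to at most $2(\sqrt{\log\kappa}+2)^8=o(\log n)$. By \eqref{eq:stage} and Lemma \ref{lem:stage}, the stages in which $\cE_j$ fails contribute at most $\sum_jCj^7e^{j^2-j^3/C}\le C$ to $\E[T''_i]$.

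Next, $j<j(\kappa)$ holds if and only if $j-\Xi<\sqrt{\log\kappa}$, and $j-\Xi$ is uniform on $(j-1,j)$. By \eqref{eq:stage},
\begin{equation}\label{eq:shift}
\E\Big[\sum_jh_{k_j}\Big]\le h_\kappa+3\int_0^{\sqrt{\log\kappa}}e^{y^2}\,dy=(1+o(1))\log n .
\end{equation}
These error terms do not depend on $P$, $\rho$ or $g$.

\emph{Part (b).} Lemma \ref{lem:stage}, \eqref{eq:reads} and \eqref{eq:shift} give
\[
\sum_{i\notin\cA^0}w_i\E[T''_i]\le C\log n\sum_{i\notin\cA^0}w_i/\delta_i^2 .
\]
For $i\notin\cA^0$, Lemma \ref{lem:inc} with $\delta=\delta_i/8$ gives $T'_i\le D_n(\delta)+\Lambda(\delta)+Ch_\kappa/\delta^2$. Taking expectations proves \eqref{eq:finite}. If the optimal arm is unique, the bound on the regret follows from \eqref{eq:decfin}. If the arms are independent and the optimal arms share their mean, it follows from \eqref{eq:direct} and Wald's identity, since then $w_i=0$ on $\cA^0$.

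For the other two parts, let $\delta:=\frac18\min_{i\notin\cA^0}\delta_i$, or $\delta:=\frac18$ if all arms are optimal. Then $\Delta_{I_k}\le5\delta$ if and only if $I_k$ is optimal. By \eqref{eq:g} and Lemma \ref{lem:inc}, $\sup_n\E[D_n(\delta)]<\infty$.

\emph{Part (a).} Fix $\varepsilon>0$, and take $j_0$ from Lemma \ref{lem:plan}. By that lemma, \eqref{eq:reads} and \eqref{eq:shift},
\[
\sum_{i\ne*}w_i\E[T''_i]\le\big(\cC(P)+\varepsilon+o(1)\big)\log n .
\]
If $j=j(k)\ge j_0$, $\cE_j$ holds and $I_k=*$, then the test is carried out and passed, so Step 3 is skipped. By Lemma \ref{lem:inc} and \eqref{eq:stage}, for $i\ne*$,
\[
T'_i\le D_n(\delta)+\Lambda(\delta)+\frac C{\delta^2}\Big(e^{j_0^2}+\sum_{j\ge1}e^{j^2}\one_{\cE_j^c}\Big).
\]
The expectation of the right-hand side is bounded in $n$. Now apply \eqref{eq:sandwich} and \eqref{eq:decuni}, and let $\varepsilon\downarrow0$.

\emph{Part (c).} By part (a), we may assume that there are several optimal arms. By Lemma \ref{lem:stage}, there is then no plan on $\cE_j$, so $\E[T''_i]=o(\log n)$ for all $i$. Put
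\[
L:=\max\big\{D_n(\delta),\ g_\kappa,\ \Lambda(g_\kappa^{-1/2}/3)\big\}.
\]
Since $g_\kappa\le g(n)$, \eqref{eq:Lambda} gives $\E[L]=\mathcal O(g(n))$.

In epochs with $2^k\le L$, Steps 1 and 3 read at most $L$ rewards of any arm. In an epoch $k\le\kappa$ with $2^k>L$, the incumbent is optimal, and every other arm satisfies
\[
V_{i,L,k}\ge\MV_*-\tfrac13g_\kappa^{-1/2}+g_k^{-1/2}>\MV_*+\tfrac13g_\kappa^{-1/2}\ge x_k .
\]
So if Step 3 is run, all other arms are dropped after at most $L$ rewards. In either case $I_{k+1}=I_k$.

Consequently $T'_i\le L$ for all arms, with the possible exception of a single optimal one. Both $U_n$ and $\bar R_n$ are therefore at most $C_P(L+\sum_iT''_i)$. The claim follows from \eqref{eq:decgen}.
\end{proof}

\subsubsection{Lower Bounds}

For $Q\in\cP$ and $\gamma\in(0,1)$, let $Q[i,\gamma]$ be the distribution obtained by replacing coordinate $i$ with the constant $\mu_i(Q)$, independently and with probability $\gamma$. This operation multiplies the variance of arm $i$ by $1-\gamma$. It preserves the mean of that arm, the joint distribution of the other arms, and membership in $\cP$. Moreover, $Q[i,\gamma]\ge(1-\gamma)Q$.

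If a policy is consistent and $i$ is the only optimal arm of $Q$, then \eqref{eq:decuni} gives $\E_Q[n-T_{i,n}]\le n^{o(1)}$. Hence
\begin{equation}\label{eq:cons}
\Pb_Q[T_{i,n}\le n/2]\le n^{-1+o(1)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\eta$ be an infeasible allocation with positive entries, and let $A_n$ be the event that $T_{l,n}\le\eta_l\log n$ for all $l\ne*$. We first show that $\Pb_P[A_n]\to0$.

Choose $Q\in\mathrm{Alt}(P)$ with $\cI_\eta(P,Q)<1$. By \eqref{eq:dp}, $\KL(P,Q)<\infty$. Let $i$ minimize $\MV_i(Q)$ among the arms other than $*$. The marginal $Q_i$ is not a point mass. Otherwise $P_i=Q_i$, which contradicts $\MV_i(Q)\le\MV_*<\MV_i$. So $i$ is the only optimal arm of $Q':=Q[i,\gamma]$. For small $\gamma$,
\[
\cI_\eta(P,Q')\le\cI_\eta(P,Q)+\max_{l\ne*}\eta_l\,\log\frac1{1-\gamma}<1 .
\]

Consider the data formed by the seed, the first $n$ rewards of arm $*$, and the first $\lfloor\eta_l\log n\rfloor$ rewards of each other arm $l$. These data determine $A_n$: run the policy until it either completes round $n$ or asks for a reward that is not included.

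Let $L_n$ be the log-likelihood ratio of these data for $P$ against $Q'$. It is a sum of independent integrable terms, one for each row. Rows seen only in coordinate $*$ contribute zero. The law of large numbers, applied to each group of rows with the same observed coordinates, gives $L_n/\log n\to\cI_\eta(P,Q')$ in $\Pb_P$-probability. Take $\beta\in(\cI_\eta(P,Q'),1)$. By \eqref{eq:cons},
\[
\Pb_P[A_n]\le\Pb_P[L_n>\beta\log n]+n^\beta\,\Pb_{Q'}[A_n]\to0 .
\]

Now let $c<\cC(P)$. Take each allocation of cost at most $c$, and round its entries up to positive multiples of a small fixed number. This gives finitely many allocations, all of cost less than $\cC(P)$ and hence infeasible. By the first part of the proof, $\sum_{i\ne*}w_iT_{i,n}>c\log n$ with probability tending to one.

By consistency, $T_{*,n}/n\to1$ in probability. Since $\bar R_n\ge0$, \eqref{eq:sandwich} yields $\liminf_n\E[\bar R_n]/\log n\ge c$. The theorem follows from \eqref{eq:decuni}.
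\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
The two most pulled arms $i$ and $l$ each have at least $U_n/K$ pulls. If one of them is suboptimal, then $\bar R_n\ge U_n/C_P$. If both are optimal, the same bound follows from $(\mu_i-\bar\mu)^2+(\mu_l-\bar\mu)^2\ge(\mu_i-\mu_l)^2/2>0$. By \eqref{eq:decgen} with small $\varepsilon$,
\begin{equation}\label{eq:U}
n\E_P[\cR_n]\ge\E_P[U_n]/C_P-C_P\log(2n).
\end{equation}
Note also that $\min\{T_{1,n},T_{2,n}\}\le\min\{U_n,n/2\}$.

\emph{Part (a).} Fix $M>0$, and choose $\gamma$ with $(1-\gamma)^{M}=e^{-1/2}$. For $i=1,2$, arm $i$ is the only optimal arm of $P[i,\gamma]$. With probability at least $n^{-1/2}$, none of its first $\lfloor M\log n\rfloor$ rewards is replaced. By \eqref{eq:cons},
\[
\Pb_P[T_{i,n}\le M\log n]\le n^{1/2}\,\Pb_{P[i,\gamma]}[T_{i,n}\le M\log n]\to0 .
\]
Since $M$ is arbitrary, $\E_P[U_n]/\log n\to\infty$. Now use \eqref{eq:U}.

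\emph{Part (b).} By \eqref{eq:U} and \eqref{eq:g}, there is $M$ with $\E_P[U_t]\le Mg(t)$ for all $t$. Fix $t$ and put $s:=\lfloor\min\{t/2,2Mg(t)\}\rfloor$. By Markov's inequality, $\Pb_P[T_{i,t}\le s]\ge1/4$ for $i=1$ or for $i=2$.

The distributions $P$ and $Q:=P^{i,\Delta}$ differ only in the conditional variance of $X^i$ given the other coordinates. For small $\Delta$, the ratio of these variances is $1+u$ with $0<u\le C_P\Delta$, and
\[
\E_Q\big[(dP/dQ)^2\big]=(1-u^2)^{-1/2}\le e^{C_P\Delta^2}.
\]
The event $\{T_{i,t}\le s\}$ involves only the first $s$ rewards of arm $i$, the rewards of the other arms and the seed. The Cauchy--Schwarz inequality therefore gives $\Pb_P[T_{i,t}\le s]^2\le e^{C_P\Delta^2s}\,\Pb_Q[T_{i,t}\le s]$. Thus, for every $t$,
\begin{equation}\label{eq:dyadic}
\sum_{i=1,2}\Pb_{P^{i,\Delta}}[T_{i,t}\le t/2]\ge\tfrac1{16}\,e^{-2MC_P\Delta^2g(t)} .
\end{equation}
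Looking at the largest nonzero term, we see that
\[
\sum_{k\ge0:\,2^k\le n}2^k\one_{\{T_{i,2^k}\le2^{k-1}\}}\le4(n-T_{i,n}).
\]
Multiply \eqref{eq:dyadic} for $t=2^k$ by $2^k$, and sum over all $k\ge0$ with $2^k\le n$. Since $g$ is nondecreasing, we obtain
\[
4\sum_{i=1,2}\E_{P^{i,\Delta}}[n-T_{i,n}]\ge\frac1{16}\sum_{t=1}^ne^{-2MC_P\Delta^2g(t)},
\]
which proves the claim.
\end{proof}

\end{document}
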